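# Semidiscrete optimal transport with an unknown link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semidiscrete optimal transport with generalized linear costs, Zhu and Ryzhov learn the optimal policy with $O(\sqrt n)$ incorrect selections in $n$ periods, provided that the link function is known. A common increasing link does not affect which alternative is cheapest, so one might hope to drop this requirement. We determine the price of doing so. Suppose that the link is bi-Lipschitz with known Hölder smoothness $s\ge1$, the coefficient vectors are linearly independent, and the covariates are bounded, with a bounded and sufficiently rich density. Let $\gamma$ be the total variation distance between the target shares and the shares that arise without constraints. In fixed dimension, the minimax expected number of incorrect selections is
$$\sqrt n+\min\left\{(n\gamma)^{\frac{2s+1}{3s}},\ n^{\frac{2s+1}{3s+1}}\right\},$$
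up to a factor of order $(\log n)^{3/2}$. One policy attains this rate for all $\gamma$ simultaneously. For any fixed $\gamma>0$, the exponent exceeds $2/3$ for every $s$, even if the covariate density, the coefficients and the optimal dual variables are all revealed.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ with density $f$, let $c_1,\dots,c_K$ be cost functions, and let $p$ be a probability vector. Semidiscrete optimal transport asks for an assignment rule $\pi$ that solves
$$\min_\pi\ \mathbb E\,c_{\pi(X)}(X)\quad\text{subject to}\quad P(\pi(X)=k)=p_k,\quad k=1,\dots,K.\tag{1}$$
When ties have probability zero, the solution is
$$\pi^*(x)=\arg\min_k\ c_k(x)-g_k^*,\tag{2}$$
where the dual variables $g^*$, or *prices*, are set so that the targets are met.

Zhu and Ryzhov (2023) introduced a sequential version of this problem in which $c_k(x)=\chi(\beta_k^\top x)$, with $f$ and $\beta_1,\dots,\beta_K$ unknown. In each period one sees a sample of $X$, selects an alternative, and observes its cost with noise. A selection is *incorrect* if it differs from $\pi^*(X)$. Under richness conditions on $f$, their algorithm makes $O(\sqrt n)$ incorrect selections in expectation over $n$ periods. The link $\chi$ is an input to the algorithm.

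Their motivating application is advertising under guaranteed contracts, where $\chi$ converts a score into a click probability. It is plausible that this conversion is monotone, but much less clear that it is exactly logistic. Without the targets, its shape would not affect the optimal decision, because $\arg\min_k\chi(\beta_k^\top x)$ is the same for every increasing $\chi$. Rule (2), however, compares a *difference* of costs with a difference of prices. We ask whether the $\sqrt n$ guarantee survives when $\chi$ must be learned.

### 1.1 Unknown links in optimal learning

Unknown links have been studied in bandit problems without targets. Kang et al. (2026) obtain square-root regret, up to logarithms, with an unknown increasing link and one coefficient vector. The model closest to ours is that of Arya and Ong (2026), with a shared increasing link and action-specific coefficients. They use the fact that the optimal action does not depend on the link, which is exactly what fails in (2). Ma and Cai (2026) give each arm its own link and obtain nonparametric minimax regret rates by combining rank estimation with local polynomials. We use the same two ingredients, but in their model the links matter even without constraints.

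Work on constrained learning has addressed other questions. Slivkins et al. (2023) bound regret and constraint violation in terms of a regression oracle. Croissant (2025) studies regret in a bandit problem whose actions are entire transport plans between known marginals. Genans et al. (2025) analyze stochastic gradient methods for (1) with known costs. To our knowledge, the effect of targets on the difficulty of learning with an unknown link has not been quantified.

### 1.2 Main contribution: the price of tight targets

Let $p^0$ be the vector of shares obtained by always selecting the cheapest alternative. We call
$$\gamma=\tfrac12\|p-p^0\|_1$$
the *tightness* of the targets. Any feasible rule must move at least a fraction $\gamma$ of the population away from its cheapest alternative. Under the assumptions of Section 2, for links of smoothness $s\ge1$, we find three regimes. The rates are sharp up to logarithmic factors.

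| Tightness | Minimax incorrect selections |
|---|---|
| $\gamma\le n^{-\frac{s+2}{4s+2}}$ | $\sqrt n$ |
| $n^{-\frac{s+2}{4s+2}}\le\gamma\le n^{-\frac1{3s+1}}$ | $(n\gamma)^{\frac{2s+1}{3s}}$ |
| $\gamma\ge n^{-\frac1{3s+1}}$ | $n^{\frac{2s+1}{3s+1}}$ |

Thus the rate of Zhu and Ryzhov extends to unknown links only when the targets are almost met without intervention. For fixed $\gamma>0$, it deteriorates to $n^{3/4}$ when $s=1$, to $n^{5/7}$ when $s=2$, and stays above $n^{2/3}$ for all $s$.

The lower bound uses a hypercube of perturbations, as in Audibert and Tsybakov (2007) and Rigollet and Zeevi (2010). The denominator $3s+1$ also arises in the former paper, for classification when the density need not be bounded below. Our setting has an additional obstacle: the targets are known, and a local change of the link generally moves the prices, and with them every decision boundary. We construct perturbations that reverse decisions while leaving both targets and prices exactly unchanged.

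The upper bound rests on two observations. First, stochastic approximation (SA) tolerates arbitrary decision errors, at a cost proportional to their number. Second, when prices are small, decisions depend only on short increments of $\chi$. They are therefore governed by the *total variation* of the estimation error, which we can control even where $\chi'$ is poorly estimated.

### 1.3 Organization of the paper

Section 2 gives the model, and Section 3 states the results and the algorithm. Sections 4 and 5 prove the lower and upper bounds, respectively. Section 6 concludes. One estimation lemma is proved in the Appendix.

## 2 Transport with an unknown link: preliminaries

Fix integers $d\ge K\ge2$, a real $s\ge1$, and a constant $L\ge L_0$, where $L_0$ is sufficiently large in terms of $d$. Throughout, $c$ and $C$ denote positive constants that depend only on $d,K,s,L$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $e_k$ for the $k$th basis vector, and break ties by smallest index.

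Let $B$ be the matrix with rows $\beta_k^\top$, and let $U=BX$ be the vector of *scores*. The tuples $(X^t,\varepsilon_1^t,\dots,\varepsilon^t_K)$ are i.i.d. In period $t$, a policy sees $X^t$, selects $\pi^t$ (possibly at random), and observes
$$W^t=\chi(\beta_{\pi^t}^\top X^t)+\varepsilon^t_{\pi^t}.$$
It knows $n,p,d,K,s,L$. Its performance is measured by
$$M_n=\mathbb E\sum_{t=1}^n1\{\pi^t\ne\pi^*(X^t)\}.$$
We normalize $g^*$ so that its components sum to zero.

**Assumption 2.1.** We have $|\chi(0)|\le L$ and $(v-u)/L\le\chi(v)-\chi(u)\le L(v-u)$ for $u<v$. With $r=\lceil s\rceil-1$, the derivative $\chi^{(r)}$ exists and satisfies $|\chi^{(r)}(u)-\chi^{(r)}(v)|\le L|u-v|^{s-r}$.

**Assumption 2.2.**

i) $\|X\|\le L$, $f\le L$ everywhere, and $f\ge1/L$ on the unit ball.

ii) $\|B\|=\sqrt K$, and all $K$ singular values of $B$ are at least $1/L$.

iii) For some $z_0\in\mathbb R$, the vector $Z$ with components $Z_k=\chi(U_k)-g_k^*-z_0$ has density at least $1/L$ on $[-1/L,1/L]^K$.

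iv) $\mathbb E(e^{y\varepsilon_k}\mid X)\le e^{Ly^2/2}$ for all $k$ and all $y\in\mathbb R$.

An *instance* is a problem satisfying both assumptions. The condition $\|B\|=\sqrt K$ fixes a scale that could otherwise be absorbed into $\chi$. All scores lie in $[-\Lambda,\Lambda]$, where $\Lambda=L\sqrt K$. By iii), $|g_k^*+z_0|\le L+L\Lambda$, so $\|g^*\|\le G:=\sqrt K(L+L\Lambda)$.

Condition iii) is the richness condition of Zhu and Ryzhov. Their other conditions on the data also hold. Indeed, $Z$ is bounded and has bounded density, by Assumption 2.1 and Lemma 2.1(a) below. Moreover, iii) gives $p_k\ge c$, which together with $P(|v^\top X|\le y)\le Cy$ for unit $v$ bounds the eigenvalues of $\mathbb E(XX^\top1\{\pi^*(X)=k\})$ from below. If a differentiable $\chi$ is revealed, their result applies with the loss $\int_0^u\chi-Wu$.

Write $\pi^{B',g}(x)=\arg\min_k\chi((B'x)_k)-g_k$, and let $p^g$ be the distribution of $\pi^{B,g}(X)$. Parts (b) and (c) of the next lemma are versions of lemmas of Zhu and Ryzhov.

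**Lemma 2.1.** *The following hold in every instance.*

*(a) Let $\|B'\|=\sqrt K$, $\|B'-B\|\le\frac1{2L}$ and $U'=B'X$. Then $U'$ has density at most $C$. For $j\ne k$, $y\in\mathbb R$ and measurable $\omega\ge0$,*
$$P\big(|\chi(U_j')-\chi(U'_k)-y|\le\omega(U'_j)\big)\le C\int_{-\Lambda}^\Lambda\omega(u)\,du.$$

*(b) For any $B',g,g'$, we have $P(\pi^{B',g'}(X)\ne\pi^{B,g}(X))\le C(\|B'-B\|+\|g'-g\|)$.*

*(c) There is $\lambda>0$, depending only on $K,L$, such that $(g-g^*)^\top(p^g-p)\ge\lambda\|g-g^*\|^2$ whenever $\sum_kg_k=0$ and $\|g\|\le G$.*

*(d) $c\gamma\le\|g^*\|\le C\gamma$.*

**Proof:** (a) The projection of $X$ onto the row space of $B'$ has density at most $L(2L)^{d-K}$, and the singular values of $B'$ are at least $\frac1{2L}$. Hence $U'$ has bounded density. Since its support lies in $[-\Lambda,\Lambda]^K$, so does the pair $(U_j',U_k')$. For each value $u$ of $U_j'$, the event confines $U_k'$ to an interval of length at most $2L\omega(u)$.

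(b) Disagreement implies that $|\chi(U_j)-g_j-\chi(U_k)+g_k|\le2L^2\|B'-B\|+2\|g'-g\|$ for some $j\neq k$. Apply (a) to $U$.

(c) Let $\delta=g-g^*\neq 0$ and $\pi=\pi^{B,g}$. The left side equals $\mathbb E(\delta_\pi-\delta_{\pi^*})$, and $\delta_\pi-\delta_{\pi^*}\ge Z_\pi-Z_{\pi^*}\ge0$ pointwise. Let $\delta_j$ and $\delta_k$ be the largest and smallest components of $\delta$, and put $y=\min\{\delta_j-\delta_k,\frac1{2L}\}$. The event
$$Z_k\in\left[-\tfrac1L,-\tfrac1{2L}\right],\qquad Z_j-Z_k\in\left(\tfrac y2,y\right),\qquad Z_i\in\left[0,\tfrac1L\right]\ \ (i\ne j,k)$$
has probability at least $y/(4L^K)$. On it, $\pi^*=k$, $\pi\ne k$ and $Z_\pi-Z_k\ge y/2$. The expectation is thus at least $y^2/(8L^K)$. Finally, $\delta_j-\delta_k\ge\|\delta\|/\sqrt K$ and $\|\delta\|\le2G$.

(d) Taking $g=0$ in (c) gives $\lambda\|g^*\|\le2\gamma$. By (b), $\gamma\le P(\pi^{B,0}\ne\pi^*)\le C\|g^*\|$. $\square$

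## 3 Algorithm and main results

Define
$$R(n,\gamma)=\min\left\{(n\gamma)^{\frac{2s+1}{3s}},\ n^{\frac{2s+1}{3s+1}}\right\}.$$
When $n\gamma\ge1$, also define $h(n,\gamma)=\max\{(n\gamma)^{-\frac1{3s}},n^{-\frac1{3s+1}}\}\le1$. This bandwidth solves $nh^{3s}\min\{\gamma,h\}=1$. Hence, for $h=h(n,\gamma)$,
$$nh^{s-1}\min\{\gamma,h\}=h^{-(2s+1)}=R(n,\gamma).\tag{3}$$

### 3.1 Lower bounds

**Theorem 3.1.** *For every $n\ge1$, every $\gamma\in[0,1]$ and every policy, there is an instance with standard normal noise and tightness in $[c\gamma,\gamma]$ on which*
$$M_n\ge c\left(\sqrt n+R(n,\gamma)\right).$$
*If $n\gamma\ge C$, the bound $M_n\ge cR(n,\gamma)$ holds even for policies that are told $f$, $B$ and $g^*$.*

The density used for the term $R(n,\gamma)$ puts some mass in thin strips along a decision boundary. This affects the exponent, but the failure of the $\sqrt n$ rate does not depend on it.

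**Theorem 3.2.** *Let $K=d=2$ and $B=I$, let $X$ be uniform on $[-4,4]^2$, and let the noise be standard normal. For every $n\ge1$, every $\gamma\in(0,1]$ and every policy that is told $f,B,g^*$, there is an instance of this form with tightness in $[c\gamma,\gamma]$ on which*
$$M_n\ge c\min\left\{\gamma\,n^{\frac{s+2}{2s+1}},\ n^{\frac{s+1}{2s+1}}\right\}.$$

### 3.2 A policy that attains the minimax rate

**Theorem 3.3.** *For $n\ge2$, Algorithm 2 below satisfies, on every instance,*
$$M_n\le C(\log n)^{3/2}\left(\sqrt n+R(n,\gamma)\right),$$
*where $\gamma$ is the tightness of the instance. The algorithm is not given $f,B,\chi,g^*$ or $\gamma$.*

Restarting with doubling horizons gives the same bound without knowledge of $n$.

The main component, Algorithm 1, takes a length $m$, an estimate $\hat B$ and a price radius $\Gamma\ge1/m$. Let $h=h(m,\Gamma)$. The *bins* are the intervals $[ih,(i+1)h)$ that meet $[-\Lambda,\Lambda]$. For $u=(i+y)h$ with $0\le y<1$, let $\varphi(u)=(1,y,\dots,y^r)^\top$. Each bin keeps a record of pairs $(u_j,W_j)$, from which we compute, for $u$ in that bin,
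$$V=I+\sum_j\varphi(u_j)\varphi(u_j)^\top,\qquad\hat\chi(u)=\varphi(u)^\top V^{-1}\sum_j\varphi(u_j)W_j .$$
We call $u$ *certified* if $\varphi(u)^\top V^{-1}\varphi(u)\le h^{2s}$. Recording only uncertified points is a device from selective sampling (Strehl and Littman 2007, Cesa-Bianchi et al. 2009). Zhang et al. (2023) use it, as we do, to control misspecification.

> **Algorithm 1** (inputs $m,\hat B,\Gamma$).
>
> **Step 0:** Start with empty records and $g^1=0$. Let $\alpha=2/\lambda$. Repeat Steps 1–3 for $t=1,\dots,m$.
>
> **Step 1:** Compute $\hat U=\hat BX^t$. Call $k$ *eligible* if $\hat U_k\le\min_j\hat U_j+2L\Gamma$.
>
> **Step 2:** If some eligible $k$ has an uncertified score $\hat U_k$, select such a $k$ and record $(\hat U_k,W^t)$ in its bin. Otherwise, select the eligible $k$ that minimizes $\hat\chi(\hat U_k)-g_k^t$.
>
> **Step 3:** Let $g^{t+1}$ be the projection of $g^t+\frac\alpha t(p-e_{\pi^t})$ onto $\{g:\sum_kg_k=0,\ \|g\|\le\Gamma\}$.

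The inputs are estimated from an earlier batch of $m$ periods. Each period has a *label* $A^t$, equal either to $\pi^t$ or to $0$. For a matrix $B'$, let $\theta_t(B')=(B'X^t)_{A^t}$ and
$$Q(B')=\sum_{t,t':\,A^t,A^{t'}\ne0}W^t\,\mathrm{sgn}\big(\theta_t(B')-\theta_{t'}(B')\big).$$
Let $\hat B$ maximize $Q$ over a fixed $\frac1m$-net of the sphere $\{\|B'\|=\sqrt K\}$, of size at most $(Cm)^{Kd}$. This is the rank estimator of Cavanagh and Sherman (1998). Let $\hat p$ be the empirical distribution of $\arg\min_k(\hat BX^t)_k$ over all $m$ periods, and set
$$\hat\Gamma=\min\{G,\ C_*(\|\hat p-p\|_1+\tau_m)\},\qquad\tau_m=\sqrt{(\log m)/m}.$$
The constant $C_*$ is supplied by Lemma 5.2. Finally, put $\bar\Gamma=1/(16L^2\sqrt K)$.

> **Algorithm 2** (stopped after $n$ periods).
>
> **Step 0:** Select uniformly at random for $m_0=\lceil\sqrt n\rceil$ periods, with $A^t=\pi^t$. Compute $(\hat B_0,\hat\Gamma_0)$.
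>
> **Step 1:** If $\hat\Gamma_0>\bar\Gamma$, select uniformly at random for $\lceil n^{2/3}\rceil$ more periods, with $A^t=\pi^t$. Compute $(\hat B,\hat\Gamma)$ from them, and run Algorithm 1 with inputs $(n,\hat B,\hat\Gamma)$.
>
> **Step 2:** Otherwise, for $\ell=1,2,\dots$, run Algorithm 1 with inputs $(m_\ell,\hat B_{\ell-1},\min\{\hat\Gamma_{\ell-1},\bar\Gamma\})$, where $m_\ell=2^\ell m_0$. Compute $(\hat B_\ell,\hat\Gamma_\ell)$ from that run, with $A^t=\pi^t$ if only one alternative was eligible and $A^t=0$ otherwise.

## 4 Lower bounds: technical analysis

All instances in this section have independent standard normal noise and prices $(b,0,\dots,0)$ before centering. We take $b=c_1\gamma$, where $c_1\le\frac14$ is a small constant. By Lemma 2.1(d), their tightness then lies in $[c\gamma,\gamma]$.

### 4.1 A family of links

Let $b>0$ and $B=[I_K\ 0]$, so that $U_k=X_k$. Given $h_0\le\frac1{20}$, choose $h\in[h_0/20,h_0]$ such that one of the following holds:

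- *Case A:* $b\le h/2$.
- *Case B:* $b$ is an odd multiple of $10h$.

This is always possible. If $b\le h_0/2$, take $h=h_0$. Otherwise take $h=b/(10N)$, with $N$ the smallest odd positive integer for which this is at most $h_0$.

Fix an even $C^\infty$ function $\psi$, supported on $[-4,4]$, with $\psi(y)=2-|y|$ for $1\le|y|\le3$. Let $J=\lfloor\frac1{20h}\rfloor\ge\frac1{40h}$ and $a_i=2+20ih$. For $\sigma\in\{-1,1\}^J$, define
$$\chi_\sigma(u)=u+\sum_{i=1}^J\sigma_i\psi_i(u),\qquad\psi_i(u)=\kappa h^s\,\psi\!\left(\frac{u-a_i}h\right).$$
The function $\psi_i$ vanishes outside $S_i=[a_i-4h,a_i+4h]$, and these intervals are disjoint subsets of $[2,3.2]$.

Choose $\kappa\in(0,1]$, depending only on $s$, so that $\kappa\|\psi^{(j)}\|_\infty\le\frac14$ for $0\le j\le r+1$. The $j$th derivative of $\sum_i\sigma_i\psi_i$ is then bounded by $h^{s-j}/4$. Hence $\chi'_\sigma\in[\frac34,\frac54]$. Treating $|u-v|\le h$ and $|u-v|>h$ separately shows that $\chi_\sigma^{(r)}$ has Hölder constant at most $2$. Thus Assumption 2.1 holds.

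Alternative 1 is preferred to alternative 2 when
$$D_\sigma(x)=\chi_\sigma(x_1)-b-\chi_\sigma(x_2)$$
is negative. Put $w=\frac\kappa4h^{s-1}\min\{b,h\}$, and define the disjoint parallelograms
$$F_i^+=\left\{(x_1,x_2):\ \tfrac{x_2-a_i}h\in[-3,-\tfrac52],\ \ |x_1-x_2-b|\le w\right\},$$
$$F_i^-=\left\{(x_1,x_2):\ \tfrac{x_2-a_i}h\in[1,\tfrac32],\ \ |x_1-x_2-b|\le w\right\}.$$
Each has area $hw$.

**Lemma 4.1.** *We have $\sigma_iD_\sigma\ge w$ on $F_i^+$ and $\sigma_iD_\sigma\le-w$ on $F_i^-$. No point of $F_i^\pm$ has a coordinate in $S_j$ for $j\ne i$.*

**Proof:** Let $z=x_1-x_2$. In Case A, $z\in[b/2,h]$. Both coordinates therefore lie in $a_i+h[-3,-1]$ on $F_i^+$, and in $a_i+h[1,3]$ on $F_i^-$. On these intervals $\psi_i$ is linear, so on $F_i^\pm$,
$$D_\sigma=z-b\pm\sigma_i\kappa h^{s-1}z .$$
Here $|z-b|\le w$ and $\kappa h^{s-1}z\ge2w$.

In Case B, $w\le h/4$, so $x_1-a_i$ lies in $[6h,12h]$ modulo $20h$. Hence $x_1$ belongs to no $S_j$, and $D_\sigma=z-b-\sigma_i\psi_i(x_2)$. We have $\psi_i(x_2)\le-\kappa h^s/2=-2w$ on $F_i^+$, and $\psi_i(x_2)\ge2w$ on $F_i^-$. $\square$

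**Lemma 4.2.** *Fix a density $f$ such that the shares induced by the prices $(b,0,\dots,0)$ are the same for all $\sigma$, and let $p$ be these shares. Suppose that for each $i$,*
$$P((X_1,X_2)\in F_i^+)\ge\mu,\qquad P(U_k\in S_i\text{ for some }k)\le\nu,$$
*and that alternatives $k\geq3$ are never optimal when $(X_1,X_2)\in F_i^+$. If $n\nu h^{2s}\le1$, then every policy has $M_n\ge\frac38nJ\mu$ for some $\sigma$, even if it is told $f,B,g^*$.*

**Proof:** The quantities $p,f,B,g^*$ do not depend on $\sigma$. Let $\sigma,\sigma'$ differ only in coordinate $i$. The mean of an observation changes only if its score lies in $S_i$, and then by at most $h^s/2$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $n\nu h^{2s}/8\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

The history before period $t$ is independent of $X^t$. When $(X_1^t,X_2^t)\in F_i^+$, the correct selections under $\sigma$ and $\sigma'$ differ, by Lemma 4.1. Given such an $X^t$, the two probabilities of incorrect selection therefore sum to at least $\frac34$. Integrate over $X^t$, average over $\sigma$, and sum over $i$ and $t$. $\square$

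### 4.2 Proof of Theorem 3.1

*The term $R(n,\gamma)$.* Suppose that $nb\ge1$, and take $h_0=h(n,b)/20$. Let
$$T=\bigcup_i(F_i^+\cup F_i^-)\times[5,6]^{d-2},$$
which has volume $2Jhw\le\frac12$. Let $f=1$ on $T$, and spread the remaining mass uniformly over the unit ball.

On the ball, all scores lie in $[-1,1]$, where $\chi_\sigma$ is the identity. Choose $z_0$ so that $Z=U-be_1$ there. If $L_0$ is large, every point of $be_1+[-1/L,1/L]^K$ has norm at most $\frac12$. At such points the density of $U$ is bounded below by a constant depending only on $d$. Thus Assumption 2.2 holds.

The assignment on the ball does not depend on $\sigma$. On $T$, alternatives $k\ge3$ cost at least $5$ and are never optimal. By Lemma 4.1, one of $F_i^+,F_i^-$ goes to alternative 1 and the other to alternative 2, whatever the value of $\sigma_i$. They have equal mass, so the shares do not depend on $\sigma$.

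We can take $\mu=hw$ and $\nu=2hw$. Then $n\nu h^{2s}\le nh^{3s}\min\{b,h\}\le1$. Lemma 4.2 and (3) give
$$M_n\ge cnw\ge cR(n,b)\ge cR(n,\gamma).$$

*The term $\sqrt n$.* This is a standard two-point argument, arranged to keep the targets fixed. It allows $b=0$. Let $\chi(u)=u$ and let $X$ be uniform on the unit ball. Compare $B=[I_K\ 0]$ with $BO$, where $O$ rotates the first two coordinates by $\vartheta=\frac1{2\sqrt n}$. Both are instances, and by symmetry they have the same $p$ and $p^0$. The divergence between the histories is at most $n\vartheta^2/2=\frac18$.

Consider the set on which
$$-\tfrac34\le x_1+x_2\le-\tfrac12,\qquad b-\tfrac\vartheta8<x_1-x_2<b,\qquad\|(x_3,\dots,x_d)\|\le\tfrac1{10}.$$
It lies in the ball and has probability at least $c\vartheta$. Under $B$, alternative 1 is optimal there, since $x_1-b<x_2<-\frac1{10}$. Under $BO$ it is not, because the first two scores differ by
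$$(x_1-x_2)\cos\vartheta-(x_1+x_2)\sin\vartheta\ \ge\ b-\tfrac{3\vartheta}{16}+\tfrac12\sin\vartheta\ >\ b.$$
As in Lemma 4.2, one of the two instances has $M_n\ge cn\vartheta\ge c\sqrt n$.

If $nb<1$, then $R(n,\gamma)\le C$ and this second bound suffices. Otherwise we use the larger of the two. $\square$

### 4.3 Proof of Theorem 3.2

Take $h_0=n^{-1/(2s+1)}/20$. Assumption 2.2 holds as before. We must check that the shares do not depend on $\sigma$.

Since $|\chi_\sigma(u)-u|\le h/4$, the sign of $D_\sigma$ is that of $x_1-x_2-b$ whenever $|x_1-x_2-b|>h/2$. Reversing $\sigma_i$ can therefore change the assignment only on
$$N_i=\{x:\ |x_1-x_2-b|\le h/2,\ \ x_1\in S_i\text{ or }x_2\in S_i\}\subset[-4,4]^2 .$$

No point of $N_i$ has a coordinate in another $S_j$. In Case A, this is because $|x_1-x_2|\le h$. In Case B, $x_1-x_2$ is within $h/2$ of an odd multiple of $10h$, whereas two points of $\bigcup_jS_j$ differ by an amount within $8h$ of a multiple of $20h$. Thus, on $N_i$,
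$$D_\sigma(x)=x_1-x_2-b+\sigma_i\big(\psi_i(x_1)-\psi_i(x_2)\big).$$

The reflection $(x_1,x_2)\mapsto(2a_i-x_2,\,2a_i-x_1)$ preserves area, the set $N_i$ and the difference $x_1-x_2$. Since $\psi$ is even, it changes the sign of $\psi_i(x_1)-\psi_i(x_2)$. The area assigned to alternative 1 is therefore the same for both values of $\sigma_i$.

Lemma 4.2 now applies with $\mu=hw/64$ and $\nu=2h$. It gives $M_n\ge cnh^{s-1}\min\{b,h\}$, which is the stated bound. $\square$

## 5 Learning the link: technical analysis

### 5.1 Stochastic approximation with decision errors

The first lemma places no restriction on how selections are made.

**Lemma 5.1.** *Let $\|g^*\|\le\Gamma\le G$, and let $g^t$ be updated by Step 3 of Algorithm 1 under any policy. Then*
$$M_m\le C\sqrt m+C\sum_{t=1}^mP\big(\pi^t\ne\pi^{B,g^t}(X^t)\big).$$

**Proof:** Let $\mathbb E_t$ denote expectation given the history before period $t$. Put
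$$\delta^t=g^t-g^*,\qquad\zeta_t=\mathbb E_t1\{\pi^t\ne\pi^{B,g^t}(X^t)\},\qquad Y_t=\sqrt{\|\delta^t\|^2+1/t}.$$
Projection does not increase the distance to $g^*$, and $\|p-e_k\|^2\le2$. By Lemma 2.1(c) and $\alpha\lambda=2$,
$$\mathbb E_tY_{t+1}^2\le Y_t^2-\frac4t\|\delta^t\|^2+\frac{2\sqrt2\,\alpha}t\zeta_t\|\delta^t\|+\frac{2\alpha^2}{t^2}.$$
Use the inequality $Y_{t+1}\le Y_t+(Y_{t+1}^2-Y_t^2)/(2Y_t)$, together with $\|\delta^t\|^2=Y_t^2-1/t$ and $Y_t\ge t^{-1/2}$. After multiplying by $t$, we obtain
$$t\,\mathbb E_tY_{t+1}\le(t-1)Y_t-Y_t+C(\zeta_t+t^{-1/2}).$$
Taking expectations and telescoping gives $\sum_t\mathbb EY_t\le C\sqrt m+C\sum_t\mathbb E\zeta_t$. By Lemma 2.1(b), the conditional probability of an incorrect selection in period $t$ is at most $\zeta_t+CY_t$. $\square$

### 5.2 Analysis of Algorithm 1

We use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. Suppose that the vectors $\varphi_t$ are predictable and that $\varepsilon_t$ is conditionally sub-Gaussian with variance proxy $L$. Let $V_t=I+\sum_{j\le t}\varphi_j\varphi_j^\top$. Then, with probability at least $1-\eta$, for all $t$,
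$$\Big\|V_t^{-1/2}\sum_{j\le t}\varepsilon_j\varphi_j\Big\|^2\le2L\log\big(\sqrt{\det V_t}/\eta\big).\tag{4}$$

**Proposition 5.1.** *Let $m\ge2$, $\|\hat B\|=\sqrt K$ and $\max\{\|g^*\|,\frac1m\}\le\Gamma\le G$. Suppose that $\tau=\|\hat B-B\|$ satisfies $\tau\le\min\{\frac1{2L},m^{-s/(3s+1)}\}$. Then Algorithm 1 has*
$$M_m\le C\big(\sqrt m+m\tau+R(m,\Gamma)\log m\big).$$

**Proof:** Let $\tilde\pi^t=\pi^{\hat B,g^t}(X^t)$ be the selection based on the true link, the estimated scores and the current prices. By Lemmas 5.1 and 2.1(b), it suffices to prove
$$\sum_{t=1}^mP(\pi^t\ne\tilde\pi^t)\le CR(m,\Gamma)\log m.\tag{5}$$
Note that $\tilde\pi^t$ is always eligible, because any two prices differ by at most $2\Gamma$ and $\chi$ has slope at least $1/L$.

*Recorded periods.* Each recorded observation multiplies $\det V$ in its bin by at least $1+h^{2s}$. Bounding the determinant by the trace gives $\det V\le(1+m)^{r+1}$. A bin therefore holds at most $Ch^{-2s}\log m$ observations. There are at most $C/h$ bins, so by (3) at most $CR(m,\Gamma)\log m$ periods are recorded.

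*Accuracy at certified points.* On each bin, let $q$ be the Taylor polynomial of $\chi$ of degree $r$ at the left endpoint. Both the supremum of $|q-\chi|$ and the variation of $q-\chi$ on the bin are at most $Lh^s$. Since $|q|\le C$ on the bin, equivalence of norms on polynomials gives $q=\varphi^\top v$ with $\|v\|\le C$.

A recorded observation has the form $W_j=q(u_j)+\iota_j+\varepsilon_j$, with bias $|\iota_j|\le Lh^s+L^2\tau\le Ch^s$. Hence
$$\hat\chi(u)-q(u)=\varphi(u)^\top V^{-1}\Big(\sum_j\varepsilon_j\varphi(u_j)+\sum_j\iota_j\varphi(u_j)-v\Big).$$
The bound on the size of a record gives
$$\Big\|V^{-1/2}\sum_j\iota_j\varphi(u_j)\Big\|^2\le\sum_j\iota_j^2\le C\log m .$$
Apply (4) to each bin with $\eta=m^{-2}$, setting $\varphi_t=0$ in periods not recorded in that bin. We obtain an event $\mathcal E$, of probability at least $1-C/m$, on which
$$|\hat\chi(u)-q(u)|\le\epsilon:=Ch^s\sqrt{\log m}\tag{6}$$
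in all periods and at all certified $u$.

*Variation of the error.* At the start of period $t$, define on each bin
$$\xi_t=\max\{-\epsilon,\ \min\{\epsilon,\ \hat\chi-q\}\}+q-\chi,$$
and set $\xi_t=0$ outside the bins. This function is determined by the history. On $\mathcal E$, it equals $\hat\chi-\chi$ at every certified point.

On a bin, $\hat\chi-q$ is a polynomial of degree at most $r$, so it has at most $r+1$ monotone pieces. After truncation, each piece has variation at most $2\epsilon$. Including the jumps between bins, we have on every sample path
$$\sup|\xi_t|\le C\epsilon,\qquad\mathrm{TV}(\xi_t)\le C\epsilon/h,$$
where TV denotes total variation on $\mathbb R$.

Let $T_t(u)$ be the variation of $\xi_t$ on $(-\infty,u]$, and define
$$\omega_t(u)=\min\{2\sup|\xi_t|,\ \ T_t(u+2L\Gamma)-T_t(u-2L\Gamma)\}.$$
Then $|\xi_t(u')-\xi_t(u)|\le\omega_t(u)$ whenever $|u'-u|\le2L\Gamma$. The second expression in the minimum integrates over $\mathbb R$ to $4L\Gamma\,\mathrm{TV}(\xi_t)$. Therefore
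$$\int_{-\Lambda}^\Lambda\omega_t(u)\,du\le C\epsilon\min\{1,\Gamma/h\}.\tag{7}$$

*Unrecorded periods.* Suppose that $\mathcal E$ holds, period $t$ is not recorded, and $j=\pi^t$ differs from $k=\tilde\pi^t$. Both alternatives are eligible, so both scores are certified and $|\hat U_j-\hat U_k|\le2L\Gamma$. The two selection rules imply
$$0\le\big(\chi(\hat U_j)-g_j^t\big)-\big(\chi(\hat U_k)-g_k^t\big)\le\xi_t(\hat U_k)-\xi_t(\hat U_j)\le\omega_t(\hat U_j).$$

Now consider, without reference to $\mathcal E$, the event that $|\chi(\hat U_j)-g_j^t-\chi(\hat U_k)+g_k^t|\le\omega_t(\hat U_j)$ for some $j\ne k$. Given the history, its probability is at most $C\epsilon\min\{1,\Gamma/h\}$, by Lemma 2.1(a) and (7). Summing over $t$ and using (3) gives
$$Cmh^{s-1}\min\{\Gamma,h\}\sqrt{\log m}=CR(m,\Gamma)\sqrt{\log m}.$$
Adding the recorded periods and $mP(\mathcal E^c)\le C$ proves (5). $\square$

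### 5.3 Proof of Theorem 3.3

The following lemma is proved in the Appendix.

**Lemma 5.2.** *Consider a batch of $m\ge2$ periods, labeled as in Algorithm 2. Suppose that it is generated either by uniform selection, or by Algorithm 1 with a fixed input matrix within $\bar\Gamma$ of $B$ and a fixed radius $\Gamma\le\bar\Gamma$. For a suitable $C_*$ depending only on $d,K,s,L$, with probability at least $1-C/m^2$,*
$$\|\hat B-B\|\le C\tau_m,\qquad\max\{\|g^*\|,\tau_m\}\le\hat\Gamma\le C(\gamma+\tau_m).\tag{8}$$

We may assume that $n$ exceeds a large constant. Call a batch *successful* if (8) holds. Every batch has length at least $\sqrt n$. Hence, as long as all previous batches have been successful, the hypotheses of Lemma 5.2 and Proposition 5.1 hold conditionally on the past. In Step 2, this uses $\|g^*\|\le\hat\Gamma_0\le\bar\Gamma$.

The probability that there is a first unsuccessful batch is at most $C/n$. The periods after it contribute at most $C$ to $M_n$. It remains to bound the runs that follow successful batches.

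If Step 1 is entered, then $\bar\Gamma<C(\gamma+\tau_{m_0})$. Thus $\gamma\ge c$, and $R(n,\gamma)\ge cn^{(2s+1)/(3s+1)}$. By Proposition 5.1, the expected number of incorrect selections is at most
$$C\Big(n^{2/3}\sqrt{\log n}+n^{\frac{2s+1}{3s+1}}\log n\Big)\le CR(n,\gamma)\log n.$$

If Step 2 is entered, a run of length $m$ has $\tau\le C\tau_m$ and $\Gamma\le C(\gamma+\tau_m)$. Since $\frac{2s+1}{3s}\le1$,
$$R(m,\Gamma)\le C\big(R(m,\gamma)+\sqrt{m\log m}\big).$$
By Proposition 5.1, this run contributes at most $C(\log m)^{3/2}(\sqrt m+R(m,\gamma))$. The lengths double and never exceed $2n$, and $R(m/2,\gamma)\le2^{-2/3}R(m,\gamma)$. Summing the geometric series and adding $m_0$ completes the proof. $\square$

## 6 Conclusion

Target constraints make the shape of a common increasing link relevant to the optimal decision. Under Assumptions 2.1–2.2, we have found the resulting minimax number of incorrect selections, up to a factor of order $(\log n)^{3/2}$, for every smoothness $s\ge1$ and every tightness. Once the targets bind by a fixed amount, knowledge of the link cannot be replaced by any finite degree of smoothness without a polynomial loss.

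Several questions remain. We have not closed the logarithmic gap or tracked the dependence on $d$ and $K$. We have not proved an upper bound matching Theorem 3.2 for the uniform design. Finally, our policy uses $s$ and $L$, and its rank estimator searches a net whose size is exponential in $Kd$.

## Appendix: proof of Lemma 5.2

Ma and Cai (2026) prove a finite-sample bound for a related rank estimator in a single regression. We give a direct proof, since we also need the relative scales of the $K$ coefficient vectors.

In both sampling schemes, the pairs $(X^t,A^t)$ are i.i.d., and $A^t$ is independent of the noise given $X^t$. We may assume that $m$ is large.

*Step 1: coverage.* Let $a=1/(2L\sqrt K)$. Let $x^{(k)}$ be the minimum-norm point whose $k$th score is $0$ and whose other scores equal $a$. Then $\|x^{(k)}\|\le\frac12$. The ball $\mathcal D_k$ of radius $\rho=a/(8\sqrt K)$ around $x^{(k)}$ lies in the unit ball.

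On $\mathcal D_k$, the scores computed from any matrix within $\bar\Gamma\le a/8$ of $B$ are within $a/4$ of the true scores at $x^{(k)}$. The $k$th is thus smaller than the others by at least $a/2>2L\bar\Gamma$, so only $k$ is eligible. In both schemes, therefore,
$$f(x)\,P(A^t=k\mid X^t=x)\ge\frac1{KL},\qquad x\in\mathcal D_k.\tag{9}$$

*Step 2: decomposition.* Fix $B'$ in the net, and let $\eta=\|B'-B\|$. For periods with nonzero labels, put $\Delta_{tt'}=\theta_t(B)-\theta_{t'}(B)$, and define $\Delta'_{tt'}$ in the same way from $B'$. Then
$$Q(B)-Q(B')=\sum_{t<t'}H_{tt'}+\sum_t\varepsilon^t_{A^t}\,N_t,$$
where
$$H_{tt'}=\big(\chi(\theta_t(B))-\chi(\theta_{t'}(B))\big)\big(\mathrm{sgn}\,\Delta_{tt'}-\mathrm{sgn}\,\Delta'_{tt'}\big),\qquad N_t=\sum_{t'}\big(\mathrm{sgn}\,\Delta_{tt'}-\mathrm{sgn}\,\Delta'_{tt'}\big).$$
Terms involving a zero label are set to zero. The signs can differ only if $|\Delta_{tt'}|\le2L\eta$. Hence, for nonzero labels,
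$$\tfrac1L|\Delta_{tt'}|\,1\{\Delta_{tt'}\Delta'_{tt'}\le0\}\le H_{tt'}\le4L^2\eta.\tag{10}$$

*Step 3: $\mathbb EH_{12}\ge c\eta^2$.* For $k\ge2$, let $v_k$ and $v_k'$ be the unit vectors in $\mathbb R^{2d}$ along $(\beta_1,-\beta_k)$ and $(\beta_1',-\beta'_k)$. If the latter vector is zero, set $v_k'=-v_k$. The set $\mathcal D_1\times\mathcal D_k$ contains the ball of radius $\rho$ around $y=(x^{(1)},x^{(k)})$, and $v_k^\top y=0$.

Consider labels $A^1=1$, $A^2=k$ and covariates $(X^1,X^2)=y+z$ with $\|z\|\le\rho$. If $v_k'^\top y\le0$, then $\Delta_{12}\Delta'_{12}\le0$ throughout the wedge $\{v_k^\top z>0\ge v_k'^\top z\}$. Otherwise the same holds on the opposite wedge.

Let $\vartheta$ be the angle between $v_k$ and $v_k'$. In polar coordinates, the integral of $|v_k^\top z|$ over the part of either wedge with $\|z\|\le\rho$ is a positive constant times $1-\cos\vartheta=\frac12\|v_k-v_k'\|^2$. By (9), (10) and $\|\beta_1\|\ge1/L$,
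$$\mathbb EH_{12}\ge c\varrho^2,\qquad\varrho=\max_k\|v_k-v_k'\| .$$

It remains to show that $\eta\le C\varrho$. This is trivial unless $\sqrt K\varrho\le\frac1{2L}$. In that case there are $l_k>0$ with
$$\|l_k\beta_1'-\beta_1\|\le\sqrt K\varrho,\qquad\|l_k\beta_k'-\beta_k\|\le\sqrt K\varrho.$$
The first inequality and $\|\beta_1\|\ge1/L$ give $|l_2/l_k-1|\le C\varrho$. Hence $\|l_2B'-B\|\le C\varrho$. Since $\|B'\|=\|B\|$, we get $|l_2-1|\le C\varrho$, and so $\eta\le C\varrho$.

*Step 4: concentration.* By Hoeffding (1963, Section 5), the moment generating function of a U-statistic of order two is bounded by that of an average of $\lfloor m/2\rfloor$ independent copies of its kernel. The multiplicative Chernoff bound, (10) and Step 3 then give
$$P\Big(\sum_{t<t'}H_{tt'}\le\tfrac12\tbinom m2\mathbb EH_{12}\Big)\le\exp\Big(-\frac{\lfloor m/2\rfloor\,\mathbb EH_{12}}{32L^2\eta}\Big)\le e^{-cm\eta}.$$
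The net has size polynomial in $m$. So, with probability at least $1-C/m^2$, we have $\sum_{t<t'}H_{tt'}\ge cm^2\eta^2$ at all net points with $\eta\ge\tau_m$.

Next, cover $[-\Lambda,\Lambda]$ by $O(\sqrt m)$ intervals of length $m^{-1/2}$. The scores have bounded densities. By Chernoff's bound, with probability at least $1-C/m^2$, each interval contains at most $C\sqrt m$ of the values $\theta_t(B)$. In that case $|N_t|\le Cm(\eta+m^{-1/2})$ for all $t$ and all $B'$.

Given all covariates and labels, the noise terms are independent and sub-Gaussian. A union bound over the net yields, with probability at least $1-C/m^2$,
$$\Big|\sum_t\varepsilon^t_{A^t}N_t\Big|\le Cm^2\tau_m(\eta+m^{-1/2})\quad\text{at all net points.}$$

*Step 5: conclusion.* On these events, the net point nearest to $B$ has $Q(B)-Q(B')\le Cm\log m$. For a large constant $C_1$, any net point with $\eta\ge C_1\tau_m$ has
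$$Q(B)-Q(B')\ge(cC_1^2-CC_1)\,m\log m,$$
and so cannot maximize $Q$. Thus $\|\hat B-B\|\le C_1\tau_m$.

Finally, apply Hoeffding's inequality and a union bound over the net. With probability at least $1-C/m^2$, the empirical distribution of $\pi^{B',0}(X^t)$ is within $C\tau_m$ of its expectation at every net point. By Lemma 2.1(b), it follows that $\|\hat p-p^0\|_1\le C\tau_m$. Hence $\|\hat p-p\|_1$ is within $C\tau_m$ of $2\gamma$. Lemma 2.1(d) and $\max\{\|g^*\|,\tau_m\}\le G$ now give (8) for sufficiently large $C_*$. $\square$
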